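\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\sT}{\mathsf T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{A sharp threshold for root-$n$ surrogate-assisted inference with a nonsmooth missing mechanism and a generic index space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An informative surrogate makes the imputation model for a missing outcome a function of $d$ linear combinations of $q$ fully observed variables. We ask how many derivatives $s$ the unknown link needs for root-$n$ inference when the missing propensity has none. For a worst-case index the boundary is $s=d/2$. We show that for a generic index the exact requirement is $2s+q>2d$. We assume that outcomes are missing at random, that $q\ge d+2$, that the link uses all $d$ directions, and that the covariate density and the propensity obey known local bounds, including positivity. When $2s+q>2d$, we construct an estimator that is asymptotically equivalent to the augmented inverse weighting estimator with the true nuisance functions, for every index outside a Lebesgue-null set. We also bound the Hausdorff dimension of this set. In particular, when $q>2d$ the link, the propensity and the covariate density may all be merely measurable. When $2s+q\le 2d$, no estimator is uniformly root-$n$ consistent and asymptotically unbiased for most indices, even if the covariates are Gaussian and the index is known.
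\end{abstract}

\section{Introduction}

Patient-reported outcomes are collected by survey, and many patients do not answer. Whether a patient answers can depend on many recorded characteristics in a way that the analyst cannot describe. It is therefore useful to know when valid inference is possible without a model for this dependence and without assuming that it is smooth.

When outcomes are missing at random, the standard estimator combines an imputation model with inverse propensity weights (Robins et al., 1994). With cross-fitting, it is asymptotically normal if both estimates are consistent and the product of their errors is $o(n^{-1/2})$ (Chernozhukov et al., 2018). Some restriction of this kind is unavoidable (Robins and Ritov, 1997). For H\"older classes, the root-$n$ rate is lost when the smoothness indices of the two functions sum to less than half the dimension (Robins et al., 2009), and it is attained above that boundary (Mukherjee et al., 2017). Methods that leave the propensity unmodelled place the whole burden on the imputation model. Hirshberg and Wager (2021) use a Donsker condition, and Gu et al.\ (2026) need the approximation error and the squared stochastic error of the outcome learner to be $O(n^{-1/2})$.

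Park et al.\ (2022) proposed a different route. They call a surrogate outcome informative if the regression of the outcome on the surrogate and the covariates depends on only $d$ linear indices. They replace the inverse propensity by a weighting function of these indices, which should be easier to estimate. Their theory assumes that this is so: the projected densities that form the weighting function are required to be smooth. It also requires an asymptotically linear estimator of the index and an imputation error below $n^{-1/4}$, which over H\"older classes means $s>d/2$. A worst-case analysis leaves no room to lower this smoothness boundary. If the propensity is a rough function of the same indices, the problem is the $d$-dimensional one of Robins et al.\ (2009). It thus remains to be explained what is gained by projecting a complex propensity onto the index.

In this work, we determine the gain exactly for a generic index. Let $q\ge d+2$ be the number of fully observed variables. We assume known local bounds on their density and on the propensity, including positivity, and a link that uses all $d$ directions. We fix the density and the propensity, with no smoothness, and discard a small set of indices that depends only on them. For each remaining index the link may be chosen adversarially from a H\"older ball of order $s\ge0$. Uniformly root-$n$ consistent and asymptotically unbiased estimation is then possible if
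\[
2s+q>2d ,
\]
and is impossible otherwise, already for Gaussian covariates. Each variable beyond the $d$ indices is therefore worth half a derivative, and no smoothness is needed once $q>2d$. Above the threshold our estimator does not know the index. For fixed distributions it has the influence function of the oracle augmented estimator, whether or not the propensity is a function of the index. We also bound the size of the exceptional set more finely. For a single index with a measurable link, it can be taken to have two-dimensional Hausdorff measure zero, however large $q$ is.

That almost every projection of a rough function is smoother than the function is classical. Falconer (1980) found the condition $q>2d$ for continuity of projections, and Peres and Schlag (2000) bounded the exceptional sets. Hall and Li (1993) used statements about most directions in dimension reduction. These results do not apply directly here, because the function to be projected contains weights that themselves depend on the index. Our main tool, Theorem~\ref{thm:balance}, handles this dependence by revealing the index one digit at a time. We also borrow average derivatives from H\"ardle and Stoker (1989), iterative refinement of the index from Hristache et al.\ (2001), double cross-fitting from Newey and Robins (2018), and the least-mean-squares recursion as studied by Bach and Moulines (2013). The lower bound uses mixtures in the manner of Robins et al.\ (2009), with one prior on the propensity that is hard for all indices simultaneously.

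Section~\ref{sec:method} describes the estimator, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their limits. All proofs are in the Supplemental Materials. The paper contains no numerical study.

\section{Method}\label{sec:method}

Let $X$ be a $p$-dimensional covariate, $Z$ a surrogate and $Y$ the outcome. Collect $Z$ and $X$ in $W\in\mathbb R^q$, where $q=p+1$. We observe $n$ independent copies of $(W,R,RY)$, and $Y\perp R\mid W$. Let $f$ be the density of $W$ and let $\pi(W)=P(R=1\mid W)$. Put $k=q-d$ and split $W=(W_1,W_2)\in\mathbb R^d\times\mathbb R^k$. We use the informative surrogate only through the conditional mean,
\begin{equation}\label{eq:model}
Q(W):=E[Y\mid W]=g(U),\qquad U=W_1+B^\top W_2,\qquad B\in\mathcal B=[-1,1)^{k\times d}.
\end{equation}
Both $g$ and $B$ are unknown. The identity block is the usual normalization of the index space (Ma and Zhu, 2013). The target is $\theta=E[a(W)Y]$ for a known function $a$. Corollary~\ref{cor:glm} shows that this covers the coefficients of a possibly misspecified generalized linear model.

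We work on cubes $\cC_z=T_z([0,1]^q)$, $z=1,2,\ldots$, where each $T_z$ is a dilation followed by a translation. Assumption~\ref{as:design} below supplies a partition of unity $\chi_z$, a lower bound $\mu_z$ for the mass of respondents in $\cC_z$, and a constant $H_z$. Fix a cube and drop its subscript. Identify $[0,1)^q$ with the torus, and write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for its Lebesgue inner product and norm. Set
\[
x=T^{-1}W,\qquad \rho=R\,1\{W\in\cC\}/\mu,\qquad m=|\cC|\,(\pi f)\circ T/\mu .
\]
We use two types of auxiliary pair $(A,x')$, each with a function $\ell$:
\begin{itemize}
\item[(a)] $A=a(W)1\{W\in\cC\}/\mu$, $x'=x$ and $\ell=|\cC|\,(af)\circ T/\mu$;
\item[(b)] $A=1$, $x'$ is a simulated uniform point of the torus, and $\ell=1$.
\end{itemize}
Terms multiplied by $\rho=0$ or $A=0$ are read as zero. Assumption~\ref{as:design} gives $1\le m\le H$, $|\ell|\le H^2$, and
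\begin{equation}\label{eq:mom}
E[\rho h(x)]=\ip mh,\quad E[Ah(x')]=\ip\ell h,\quad E[\rho^2h^2(x)]\vee E[A^2h^2(x')]\le H^3\|h\|^2/\mu .
\end{equation}
For $\chi\in C_c^\infty((0,1)^q)$, put $G=\chi\cdot(Q\circ T)$ and $\widetilde Y=\chi(x)Y$. The local problem is to estimate $\ip\ell G$. With type (a) and $\chi=\chi_z$, we have $\theta=\sum_z\mu_z\ip{\ell_z}{G_z}$. Type (b) is used to locate $B$.

\subsection{First step: a weighting function for a cell of indices}

Let $\tau\le1/2$ be a power of $1/2$, and draw $\Xi$ uniformly from $[-3,-1]^{k\times d}$. The cube $\Xi+[0,4)^{k\times d}$ contains $\mathcal B$. Divide it into congruent cells of side $4\tau^j$, called the cells of level $j$, and let $B_j$ be the center of the one that contains $B$. For frequencies $\xi=(\xi_1,\xi_2)\in\mathbb Z^d\times\mathbb Z^k$, define
\[
\cN_j=\{\xi:|\xi_2-B_j\xi_1|_\infty\le\tau^{-1}+2\tau^j|\xi_1|_1\},\qquad
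\cV_j=\bigcup_{i=0}^j\{\xi\in\cN_i:|\xi_1|_1\le\tau^{-i-4}\}.
\]
The entries of $B-B_j$ are at most $2\tau^j$ in absolute value, and those of $B_{j+1}-B_j$ are at most $2\tau^j-2\tau^{j+1}$. Hence
\[
\cN_0\supset\cN_1\supset\cdots\supset\cS:=\{\xi:|\xi_2-B\xi_1|_\infty\le\tau^{-1}\}.
\]
Lemma~\ref{lem:fourier} shows that the spectrum of $G$ lies in $\cS$ up to a negligible error. We use the same symbol for a symmetric set of frequencies and for the space of real functions with spectrum in that set. The orthogonal projection onto this space is written $P$ with the set as a subscript.

Start from a bounded preliminary weight $w_{-1}$ that does not depend on $B$, and put $r_{-1}=\ell-mw_{-1}$. The weighting function of level $j\ge0$ is the unique $w_j\in w_{-1}+\cV_j$ such that
\[
r_j:=\ell-mw_j\ \perp\ \cV_j .
\]
The bias from weighting by $w_j$ is $-\ip{r_j}{G}$, so it is governed by the part of $r_j$ in $\cS$. The next theorem bounds that part without using any smoothness of $\ell$ or $m$.

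\begin{theorem}\label{thm:balance}
Fix $\Xi$ and $w_{-1}$, and suppose that $1\le m\le H$. Let $E_B$ denote expectation when $B$ is uniform on the cell of level $0$, and put $A_0=(3d)^k(1+H)^2$. For every $j\ge0$, we have $\|w_j-w_{j-1}\|\le\|P_{\cN_j}r_{j-1}\|$ and
\[
E_B\|P_{\cN_j}r_{j-1}\|^2\le A_0^{j}\tau^{kj}\|r_{-1}\|^2,\qquad
E_B\|P_{\cN_{j+3}}r_j\|^2\le A_0^{j+1}\tau^{k(j+3)}\|r_{-1}\|^2 .
\]
\end{theorem}

Near the threshold, the dimension of $\cV_j$ is almost the sample size. We therefore estimate $w_j$ by a linear recursion whose mean can be computed exactly. Let $K_y(\cdot)=\sum_{\xi\in\cV_j}e^{2\pi\mathrm i\xi^\top(\cdot-y)}$. On two independent samples of size $\nu$, with step $\eta=1/(\nu\tau)$, run
\begin{align}
\wh w_t&=\wh w_{t-1}+\eta\{A_tK_{x_t'}-\rho_t\wh w_{t-1}(x_t)K_{x_t}\},& \wh w_0&=w_{-1},\label{eq:recw}\\
\wh G_t&=\wh G_{t-1}+\eta\rho_t\{\widetilde Y_t-\wh G_{t-1}(x_t)\}K_{x_t},& \wh G_0&=0.\label{eq:recG}
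\end{align}
With $\wh w=\wh w_\nu$ and $\wh G=\wh G_\nu$, the local score of a new observation is
\begin{equation}\label{eq:score}
\wh\psi=A\wh G(x')+\rho\,\wh w(x)\{\widetilde Y-\wh G(x)\}.
\end{equation}

\subsection{Second step: refine the cell}

Fix a sequence of cube labels $z(l)$ and functions $\phi_l\in C_c^\infty((0,1)^q)$ such that, for every $z$, the $\phi_l$ with $z(l)=z$ span a dense subspace of $C_c^\infty((0,1)^q)$. Let $\Theta$ be the matrix with columns
\[
\int Q(T_{z(l)}y)\nabla\phi_l(y)\,dy,\qquad l\le\log\nu,\quad \mu_{z(l)}\ge1/\log\nu .
\]
Write $\Theta_1$ for its first $d$ rows and $\Theta_2$ for the others. By \eqref{eq:model}, the operators $D_i=\partial_{d+i}-\sum_{l\le d}B_{il}\partial_l$ annihilate $Q$ in the sense of distributions. Thus $\Theta_2=B\Theta_1$, even if $g$ is not differentiable.

Every entry of $\Theta$ is a local target of type (b), with $\chi=\partial_i\phi_l$. Given a cell of level $j$, we estimate these entries by averaging \eqref{eq:score} over a further sample. We then compute $\wh B=\wh\Theta_2\wh\Theta_1^{+}$, where $+$ denotes the Moore--Penrose inverse, and move to the subcell of level $j+1$ nearest to $\wh B$.

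\subsection{Implementation}

The procedure takes a number $\gamma$ with $\gamma>d/2$ and $\gamma\ge1$, and a small $\epsilon_0>0$ that depends only on $(q,d,\gamma)$. Let $\nu$ be the largest power of two not exceeding $n/8$, and let $\tau$ be the largest power of $1/2$ not exceeding $\nu^{-\epsilon_0}$. Put $M_0=\lceil\max(\gamma,1/\epsilon_0)\rceil$, and scale each $\phi_l$ so that its derivatives up to order $M_0+1$ are bounded by one. Call a cube active if $N_z:=\nu\mu_z\ge\nu^{1/5}$. For $N\ge\nu^{1/5}$, let
\[
J(N)=\max\{j\ge0:\tau^{\gamma j}\ge N^{-1/2}\tau^{-1}\}.
\]
Split the data into halves, and take disjoint samples $I_1,\ldots,I_4$ of size $\nu$ from the first half.
\begin{enumerate}
\item For each active cube, divide the torus into bins of side $\hbar=1/\lceil N_z^{1/(q+2)}\rceil$. Use $I_1$ and \eqref{eq:mom} to form the unbiased histogram estimates $\wh\ell$ and $\wh m$ of the bin averages of $\ell$ and $m$. Let $w_{-1}$ be $\wh\ell/\max(\wh m,1)$ truncated to $[-H^2,H^2]$.
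\item Starting from level $0$, refine the cell until level $J(\nu)$ is reached. Run \eqref{eq:recw} on $I_2$, run \eqref{eq:recG} on $I_3$, and average \eqref{eq:score} over $I_4$.
\item For each active cube, use $I_2$ and $I_3$ to build the score $\wh\psi_z$ of type (a), with $\chi=\chi_z$ and $j=J(N_z)$. Evaluate $\wh\Psi=\sum_{z\text{ active}}\mu_z\wh\psi_z$ at each observation of the second half.
\end{enumerate}
Repeat with the halves exchanged. The estimator $\wh\theta$ is the mean of the $n$ values of $\wh\Psi$, and $\wh\sigma^2$ is their sample variance.

\section{Theoretical properties}\label{sec:theory}

The dimensions $q$ and $d$ are fixed and known. We make three assumptions.

\begin{assumption}\label{as:design}
There are known cubes $\cC_z$ of side at most one, functions $\chi_z\in C_c^\infty((0,1)^q)$ and numbers $\mu_z>0$, $H_z\ge1$ with the following properties. We have $0\le\chi_z\le1$, each derivative of $\chi_z$ is bounded uniformly in $z$, and $\sum_z\chi_z\circ T_z^{-1}=1$ wherever $af\ne0$. On $\cC_z$,
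\[
\mu_z\le|\cC_z|\pi f\le|\cC_z|f\le H_z\mu_z,\qquad |a|\le H_z .
\]
Finally, $\sum_zH_z^t\mu_z^{1/3}<\infty$ for every $t>0$.
\end{assumption}

\begin{assumption}\label{as:link}
Model \eqref{eq:model} holds, $Y\perp R\mid W$, and $E[Y^2\mid W]\le1$. The link $g$ lies in a fixed H\"older ball of order $s\ge0$. For $s=0$ this means only that $g$ is measurable.
\end{assumption}

\begin{assumption}\label{as:rank}
The $d$th singular value of $\Theta_1$ is at least $1/\log\nu$.
\end{assumption}

Assumption~\ref{as:design} restricts the size of $f$ and $\pi$ but not their regularity. It holds if $f$ is within constant factors of a given nondegenerate Gaussian density, $\pi$ is bounded away from zero and $a$ has polynomial growth. In that case we take unit cubes on the half-integer lattice, and $H_z$ grows at most exponentially with the distance from the origin. It also holds, with finitely many cubes, if $a$ is bounded and vanishes outside a compact set near which $f$ and $\pi$ are bounded above and away from zero.

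Assumption~\ref{as:rank} says that the link uses all $d$ directions. Call $Q$ nondegenerate if there is no nonzero $v\in\mathbb R^d$ such that $Q$ is constant in the direction $(v,0)$ on every cube, up to null sets. A fixed nondegenerate $Q$ satisfies Assumption~\ref{as:rank} for all large $n$. Indeed, $\Theta_1\Theta_1^\top$ increases with $\nu$, and a vector in all of its kernels would give such a direction.

To measure the set of exceptional indices, fix $\kappa\in[0,k]$. Call a probability measure $\lambda$ on $\mathcal B$ $\kappa$-regular if, for some $C_\lambda\ge1$, every cube of side $t$ has measure at most $C_\lambda t^{kd-\kappa}$. The uniform distribution is $0$-regular. We run the procedure with
\begin{equation}\label{eq:gamma}
\gamma=s+(k-\kappa)/2,\qquad\text{and require}\qquad \gamma>d/2,\quad\gamma\ge1 .
\end{equation}
For $\kappa=0$ and $q\ge d+2$, this requirement is exactly $2s+q>2d$. The restriction $q\ge d+2$ is the condition $d<p$ of Park et al.\ (2022).

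\begin{theorem}\label{thm:uniform}
Suppose that \eqref{eq:gamma} holds. There are constants $C,c>0$ such that the following is true with $\epsilon_n=Cn^{-c}$. For every $(f,\pi)$ satisfying Assumption~\ref{as:design}, there is a Borel set $\cE_n\subset\mathcal B$ with $\lambda(\cE_n)\le C_\lambda\epsilon_n$ for all $\kappa$-regular $\lambda$. For every $B\notin\cE_n$ and every outcome distribution satisfying Assumptions~\ref{as:link} and~\ref{as:rank},
\begin{equation}\label{eq:U}
\sqrt n(\wh\theta-\theta)=L_n+\Delta_n,\qquad EL_n=0,\quad EL_n^2\le C,\quad P(|\Delta_n|>\epsilon_n)\le\epsilon_n .
\end{equation}
\end{theorem}

The set $\cE_n$ does not depend on the link, so the link may be chosen with knowledge of $f$, $\pi$, $B$ and $n$. For a fixed distribution we can identify the limit.

\begin{theorem}\label{thm:normal}
Suppose that \eqref{eq:gamma} holds. For every $(f,\pi)$ satisfying Assumption~\ref{as:design}, there is a set $\cE\subset\mathcal B$ of $(kd-\kappa)$-dimensional Hausdorff measure zero with the following property. If $B\notin\cE$, Assumption~\ref{as:link} holds and $Q$ is nondegenerate, then
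\[
\wh\theta=\frac1n\sum_{i=1}^n\Psi_i+o_p(n^{-1/2}),\qquad \Psi=a(W)\Big[Q(W)+\frac{R\{Y-Q(W)\}}{\pi(W)}\Big].
\]
Hence $\sqrt n(\wh\theta-\theta)\to N(0,\sigma^2)$ with $\sigma^2=\mathrm{Var}(\Psi)$. Moreover, $\wh\sigma^2\to\sigma^2$ in probability.
\end{theorem}

\begin{remark}
The variance $\sigma^2$ is the efficiency bound of the unrestricted missing-at-random model (Robins et al., 1994). We do not claim that it is the smallest variance available under \eqref{eq:model}.
\end{remark}

\begin{remark}
With $\kappa=0$, the set $\cE$ is Lebesgue-null. Larger values of $\kappa$ give more. For $s=0$ and $d\ge2$, every $\kappa\in[0,q-2d)$ is allowed. For $s=0$, $d=1$ and $q\ge3$, the choice $\kappa=k-2$ gives a set of two-dimensional Hausdorff measure zero.
\end{remark}

The parameter of Park et al.\ (2022) is the minimizer $\beta^*$ of $E[b(X^\top\beta)-YX^\top\beta]$, where an intercept may be appended to $X$. Apply the procedure with $a$ equal to each coordinate of $X$, and collect the results in a vector $\wh\theta$. Let $\wh\beta$ minimize $n^{-1}\sum_ib(X_i^\top\beta)-\wh\theta^\top\beta$.

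\begin{corollary}\label{cor:glm}
Suppose that the conditions of Theorem~\ref{thm:normal} hold for each of these functions $a$. Suppose also that $\beta^*$ exists, that $b''$ is positive, bounded and continuous, and that $E[XX^\top]$ is positive definite. With $I=E[b''(X^\top\beta^*)XX^\top]$,
\[
\sqrt n(\wh\beta-\beta^*)=\frac{I^{-1}}{\sqrt n}\sum_{i=1}^nX_i\Big[Q(W_i)-b'(X_i^\top\beta^*)+\frac{R_i\{Y_i-Q(W_i)\}}{\pi(W_i)}\Big]+o_p(1).
\]
\end{corollary}

Thus no smoothness is needed for almost every index when $p\ge2d$. The last theorem shows that the threshold cannot be improved, even on its boundary.

\begin{theorem}\label{thm:lower}
Let $f$ be the standard normal density, $a=1$ and $Y\in\{-1,1\}$. Let $\pi$ range over the measurable functions with values in $[1/4,3/4]$, and let $\lambda$ be uniform on $\mathcal B$. Estimators may be randomized and may depend measurably on the true $B$.
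\begin{itemize}
\item[(i)] If $2s+q\le2d$, no estimator satisfies the conclusion of Theorem~\ref{thm:uniform} for this $\lambda$, with any constant $C$ and any sequence $\epsilon_n\to0$.
\item[(ii)] If $2s+q<2d$, there is $c>0$ with the following property. For every estimator and all large $n$, there are a propensity $\pi$ and a set of indices of $\lambda$-measure at least $1/4$, at each of which some link satisfying Assumptions~\ref{as:link} and~\ref{as:rank} gives
\[
P\Big\{|\wh\theta-\theta|\ge c\,n^{-(2s+k)/(2s+q)}(\log n)^{-k/2}\Big\}\ge1/4 .
\]
Here $(2s+k)/(2s+q)<1/2$.
\end{itemize}
\end{theorem}

\section{Discussion}\label{sec:disc}

We have measured how much an informative surrogate helps when the missing mechanism is not smooth. For a generic index, projection supplies $(q-d)/2$ derivatives, and Theorem~\ref{thm:lower} shows that the root-$n$ boundary moves no further. The qualification ``generic'' matters. A propensity that is a rough function of the true index can place that index in the exceptional set.

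Several questions remain. First, we require positivity in the full variable $W$, which is stronger than the positivity given the index used by Park et al.\ (2022). We also need continuous variables, and a density that jumps to zero at the edge of its support is covered only when $a$ vanishes near that edge. Second, we do not know whether the threshold is unchanged without Assumption~\ref{as:rank}. Third, we have not shown that the bound on the Hausdorff dimension, or the rate in Theorem~\ref{thm:lower}(ii), is sharp. Finally, the constant $\epsilon_0$ is very small and was chosen to simplify the proofs. A version for realistic sample sizes would need different tuning.

\begin{center}
{\large\bf Supplemental Materials}
\end{center}

We take $n$ large throughout. The notation $\lesssim$ hides a factor $CH^t$. The constants $C$ and $t$ depend only on $(q,d,s,\kappa)$, the H\"older radius and the known quantities in Assumption~\ref{as:design}. They do not depend on the cube, on $n$, or on $(f,\pi,B,g)$. Since $H_z^t\mu_z^{1/3}$ is bounded for every $t$, we have $H_z=\nu^{o(1)}$ uniformly over active cubes. Also, $\mu_z\le1$.

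Until Section S.5, we work on an active cube, with $N=\nu\mu$ and $j\le J(N)$. The number of levels is bounded, because $J(N)\le1/(2\gamma\epsilon_0)$. Counting lattice points gives
\begin{equation}\label{eq:dim}
|\cV_j|\le C\tau^{-dj-4q}\le CN^{d/(2\gamma)}\tau^{-4q}\le N\tau^4 ,
\end{equation}
where the last step uses $d<2\gamma$, $N\ge\nu^{1/5}$ and a small $\epsilon_0$. Every $h\in\cV_j$ satisfies $h(y)=\ip h{K_y}$, and $\|K_y\|^2=|\cV_j|$. Hence $\|h\|_\infty^2\le|\cV_j|\,\|h\|^2$.

\subsection*{S.1\quad Proof of Theorem~\ref{thm:balance}}

Let $h=w_j-w_{j-1}\in\cV_j$, so that $r_j=r_{j-1}-mh$. Since $r_j\perp h$,
\[
\|h\|^2\le\ip{mh}h=\ip{r_{j-1}}h\le\|P_{\cV_j}r_{j-1}\|\,\|h\| .
\]
With $\cV_{-1}=\emptyset$, we have $r_{j-1}\perp\cV_{j-1}$ and $\cV_j\setminus\cV_{j-1}\subset\cN_j$. Therefore $\|h\|\le\|P_{\cN_j}r_{j-1}\|$, and
\begin{equation}\label{eq:step}
\|P_{\cN_j}r_j\|\le(1+H)\|P_{\cN_j}r_{j-1}\| .
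\end{equation}

Now condition on $B_j$, which determines $r_j$, $\cN_j$ and $\cV_j$. Let $i\in\{1,3\}$. Only frequencies $\xi\in\cN_j\setminus\cV_j$ can contribute to $P_{\cN_{j+i}}r_j$, and they satisfy $|\xi_1|_1>\tau^{-j-4}$. If such a frequency lies in $\cN_{j+i}$, then
\[
|\xi_2-B\xi_1|_\infty\le\tau^{-1}+4\tau^{j+i}|\xi_1|_1\le5\tau^{j+i}|\xi_1|_1 .
\]
Given $B_j$, the $k$ coordinates of $B\xi_1$ are independent, and each has density at most $d/(4\tau^j|\xi_1|_1)$. The displayed event therefore has conditional probability at most $(3d\tau^i)^k$. Summing over $\xi$ gives
\[
E_B\big[\|P_{\cN_{j+i}}r_j\|^2\mid B_j\big]\le(3d\tau^i)^k\|P_{\cN_j}r_j\|^2 .
\]
Combining this with \eqref{eq:step}, the first expectation bound follows by induction with $i=1$. The second then follows with $i=3$.\done

\subsection*{S.2\quad The outcome regression and the exceptional set}

Here $\chi$ is $\chi_z$ or $\partial_i\phi_l$, so $|G|\le1$. Let $G_j$ be the projection of $G$ onto $\cV_j$ in $L_2(m)$.

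\begin{lemma}\label{lem:fourier}
Under Assumption~\ref{as:link},
\[
\|G-G_j\|\lesssim\tau^{sj},\qquad |\ip{r_j}G|\lesssim\tau^{s(j+3)}\|P_{\cN_{j+3}}r_j\|+\nu^{-1}.
\]
For a fixed cube and fixed $G$, $\|G-G_j\|\to0$ as $n\to\infty$, uniformly in $j$ and $\Xi$.
\end{lemma}

\pf We have $D_i^{M_0}G=(D_i^{M_0}\chi)\cdot(Q\circ T)$, which is bounded. The symbol of $D_i$ is $2\pi\mathrm i(\xi_2-B\xi_1)_i$, so Parseval's identity gives $\|P_{\cS^c}G\|\le C\tau^{M_0}\le C/\nu$. Frequencies in $\cS\setminus\cV_j$ have $|\xi_1|_1>\tau^{-j-4}$. Jackson's approximation theorem therefore gives $\|P_{\cS\setminus\cV_j}G\|\le C\tau^{s(j+4)}$; for $s=0$ this is immediate.

The first bound follows from $\|G-G_j\|^2\le H\|G-P_{\cV_j}G\|^2$ and $\nu^{-1}\le\tau^{\gamma j}\le\tau^{sj}$. The second follows from $r_j\perp\cV_j$, $\cS\subset\cN_{j+3}$ and $\|r_j\|\le(1+H)\|r_{-1}\|\lesssim1$. The last claim holds because $\cV_0$ contains $\{|\xi|_\infty\le\tau^{-1/2}\}$ for large $n$.\done

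Call $B$ good if, for every active cube, both types (a) and (b), and every $j\le J(N)$,
\begin{equation}\label{eq:good}
E\|P_{\cN_{j+3}}r_j\|^2\le\tau^{(k-\kappa)(j+3)-1/2}\mu^{-1/3},\qquad
E\|w_j-w_{-1}\|_\infty^2\le\tau^{1/2-2sj}\mu^{-1/3}.
\end{equation}
These expectations are over $\Xi$ and $I_1$, with $B$ fixed. Let $\cE_n$ be the Borel set of indices that are not good. It does not involve the outcome, and it depends on $n$ only through $\nu$.

\begin{lemma}\label{lem:good}
For every $\kappa$-regular $\lambda$, we have $\lambda(\cE_n)\le CC_\lambda\tau^{1/2}$. For a fixed cube and fixed $(f,\pi)$, $E\|w_{-1}-\ell/m\|^2\to0$.
\end{lemma}

\pf Let $\Pi$ average over the histogram bins. Since $\Pi m\ge1$ and $|\Pi\ell/\Pi m|\le H^2$,
\[
|w_{-1}-\Pi\ell/\Pi m|\le|\wh\ell-\Pi\ell|+H^2|\wh m-\Pi m| .
\]
By \eqref{eq:mom}, the mean square of the right side is $\lesssim1/(N\hbar^q)\lesssim\hbar^2$. Because $\Pi\ell\to\ell$ and $\Pi m\to m$ in $L_2$, this proves the second claim. It also gives $E\|\Pi r_{-1}\|^2\lesssim\hbar^2$.

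Frequencies in $\cV_i$ satisfy $|\xi|_\infty\le6\tau^{-i-4}$. By the Poincar\'e inequality, $\|h-\Pi h\|\le C\hbar\tau^{-i-4}\|h\|$ for $h\in\cV_i$. Hence $E\|P_{\cV_i}r_{-1}\|^2\lesssim\hbar^2\tau^{-2i-8}$. Let $i_0=\lceil(4q+1)/(2\gamma-d)\rceil$. Since $\|w_i-w_{-1}\|\le\|P_{\cV_i}r_{-1}\|$, for $i\le i_0$ and every $B$ we obtain
\[
E\|w_i-w_{-1}\|_\infty^2\lesssim\tau^{-(d+2)i_0-4q-8}N^{-2/(q+2)}\le\tau ,
\]
provided $\epsilon_0$ is small enough.

If $F\ge0$ is constant on the cells of level $i$, then $\kappa$-regularity gives $\int F\,d\lambda\le CC_\lambda\tau^{-\kappa i}E_BF$. Apply this to the two quantities in Theorem~\ref{thm:balance}, for fixed $\Xi$ and $I_1$, and then take expectations. We get
\[
\int E\|P_{\cN_{j+3}}r_j\|^2d\lambda\lesssim C_\lambda\tau^{(k-\kappa)(j+3)}
\]
and, for $i_0<i\le j$,
\[
\int E\|w_i-w_{i-1}\|_\infty^2d\lambda\lesssim C_\lambda\tau^{-di-4q+(k-\kappa)i}
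=C_\lambda\tau^{(2\gamma-d)i-4q-2si}\le C_\lambda\tau^{1-2sj}.
\]
The number of levels is bounded, so $\int E\|w_j-w_{-1}\|_\infty^2d\lambda\lesssim C_\lambda\tau^{1-2sj}$. By Markov's inequality, each condition in \eqref{eq:good} fails on a set of measure $\lesssim C_\lambda\tau^{1/2}\mu^{1/3}$. Summing over the cubes by Assumption~\ref{as:design} proves the first claim.\done

\subsection*{S.3\quad The recursions}

In this section all expectations are conditional on $\Xi$ and $I_1$. The functions $w_j$ and $G_j$ need not be uniformly bounded, so we use a scale between the $L_2$ and supremum norms. For $\Lambda\in[1,\infty]$ and a random function $u$, put
\[
\Omega_\Lambda=\Big\{\omega:0\le\omega\le\Lambda,\ \int\omega\le1\Big\},\qquad [u]_\Lambda=\sup_{\omega\in\Omega_\Lambda}E\int\omega u^2 .
\]
Then $[u]_\Lambda^{1/2}$ is a seminorm, $[u]_1=E\|u\|^2$, $[u]_\infty=\|Eu^2\|_\infty$, and $[u]_\Lambda\le\Lambda E\|u\|^2$.

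\begin{lemma}\label{lem:rec}
Let $(u_t,u^*)$ be $(\wh w_t,w_j)$ or $(\wh G_t,G_j)$. Then $u_\nu=u^*+u^\circ+e$, where $u^\circ,e\in\cV_j$, the function $u^\circ$ is deterministic with $\|u^\circ\|_\infty\lesssim1/\nu$, and the following hold.
\begin{itemize}
\item[(i)] $[\sT e]_\Lambda\lesssim\tau^3\|\sT\|^2(1+[u^*]_\Lambda)$ for every $\Lambda$ and every linear operator $\sT$ on $\cV_j$.
\item[(ii)] Let $\Lambda=1+\|u^*\|_\infty^2$, and let $h$ be a random function independent of the recursion. Then $E\int u_\nu^2h^2\lesssim[h]_\Lambda$. If $h\in\cV_j$, then also
\[
E\ip eh^2\lesssim(N\tau)^{-1}\sup_{\|\sT\|\le1}[\sT h]_\Lambda .
\]
\end{itemize}
\end{lemma}

\pf Recursion \eqref{eq:recG} has the form \eqref{eq:recw}, with $(A,x',\ell)$ replaced by $(\rho\widetilde Y,x,mG)$, and \eqref{eq:mom} still holds. Let $D=|\cV_j|$, and define $Mh=P_{\cV_j}(mh)$ and $\Phi=\mathrm{Id}-\eta M$ on $\cV_j$. The eigenvalues of $M$ lie in $[1,H]$, so $\|\Phi\|\le1-\eta$. The conditional mean of the $t$th increment is $-\eta M(u_{t-1}-u^*)$. Therefore
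\[
u_t=u^*+\Phi^t(u_0-u^*)+e_t,\qquad e_t=\eta\sum_{i\le t}\Phi^{t-i}\zeta_i ,
\]
with martingale differences $\zeta_i\in\cV_j$. By \eqref{eq:mom}, there is $C_1\lesssim1$ such that
\begin{equation}\label{eq:var}
E\ip{\zeta_i}h^2\le\frac{C_1}\mu\int(1+Eu_{i-1}^2)h^2\qquad\text{for fixed }h\in\cV_j .
\end{equation}
Both $\|u_0\|$ and $\|u^*\|$ are $\lesssim1$. Thus $u^\circ=\Phi^\nu(u_0-u^*)$ has supremum norm $\lesssim\sqrt De^{-1/\tau}\le1/\nu$. Set $e=e_\nu$.

For an operator $\sT$, put $\mathsf t(y,y')=(\sT K_{y'})(y)=(\sT^*K_y)(y')$. The integral of $\mathsf t^2$ in either variable is at most $D\|\sT\|^2$. Hence, if $\omega\in\Omega_\Lambda$, the function $y'\mapsto\int\omega(y)\mathsf t(y,y')^2dy$ belongs to $D\|\sT\|^2\Omega_\Lambda$. Apply \eqref{eq:var} to $h=\sT^*K_y$ and integrate against $\omega(y)$. This gives $[\sT\zeta_i]_\Lambda\le C_1D\|\sT\|^2(1+[u_{i-1}]_\Lambda)/\mu$. By orthogonality of martingale differences,
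\begin{equation}\label{eq:noise}
[\sT e_t]_\Lambda\le\frac{C_1\eta^2D}\mu\|\sT\|^2\sum_{i\le t}(1-\eta)^{2(t-i)}(1+[u_{i-1}]_\Lambda).
\end{equation}
Let $\mathsf b_t=1+D(1-\eta)^t$. Since $(1-\eta)^{t-i}\mathsf b_{i-1}\le2\mathsf b_t$,
\begin{equation}\label{eq:sum}
\sum_{i\le t}(1-\eta)^{2(t-i)}\mathsf b_{i-1}\le2\mathsf b_t/\eta .
\end{equation}
We claim that, with $C_2=4(1+\|u_0-u^*\|^2)$,
\begin{equation}\label{eq:ind}
1+[u_t]_\Lambda\le C_2\mathsf b_t(1+[u^*]_\Lambda).
\end{equation}
The mean satisfies $[Eu_t]_\Lambda\le2[u^*]_\Lambda+2D(1-\eta)^{2t}\|u_0-u^*\|^2$. So $1+[Eu_t]_\Lambda$ is at most half the right side of \eqref{eq:ind}. By \eqref{eq:dim}, $\eta D/\mu\le\tau^3$. If \eqref{eq:ind} holds before time $t$, then \eqref{eq:noise} and \eqref{eq:sum} bound $[e_t]_\Lambda$ by $2C_1\tau^3$ times the right side of \eqref{eq:ind}. Since $2C_1\tau^3\le1/2$ and $[u_t]_\Lambda\le[Eu_t]_\Lambda+[e_t]_\Lambda$, the induction is complete. As $\mathsf b_\nu\le2$, part (i) follows from \eqref{eq:noise}--\eqref{eq:ind}.

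For part (ii), apply \eqref{eq:ind} with the subscripts $1$ and $\infty$. It shows that $1+Eu_t^2\lesssim\mathsf b_t\omega_t$ for some $\omega_t\in\Omega_\Lambda$, where $\Lambda=1+\|u^*\|_\infty^2$. Taking $t=\nu$ gives the first assertion. By \eqref{eq:var} and independence,
\[
E\ip eh^2\lesssim\frac{\eta^2}\mu\sum_{i\le\nu}\mathsf b_{i-1}[\Phi^{\nu-i}h]_\Lambda .
\]
The second assertion now follows from \eqref{eq:sum} and $\eta/\mu=1/(N\tau)$.\done

\subsection*{S.4\quad The local score}

Let $\mathcal F$ be generated by $\Xi$ and $I_1,I_2,I_3$, including their simulated points. Put
\[
\psi=AG(x')+\rho\,(\ell/m)(x)\{\widetilde Y-G(x)\},\qquad \delta^2=E\|G-G_j\|^2+E\|w_{-1}-\ell/m\|^2 .
\]
Then $E\psi^2\lesssim1/\mu$ and $\delta\lesssim1$.

\begin{lemma}\label{lem:score}
If $B$ is good and $\wh\psi$ is computed from the true cell of level $j$, then
\begin{align}
E\{E[\wh\psi\mid\mathcal F]-\ip\ell G\}^2&\lesssim\mu^{-1/3}\{\tau^{2\gamma(j+3)-1/2}+\tau^2/N\},\label{eq:bias}\\
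E(\wh\psi-\psi)^2&\lesssim\mu^{-4/3}(\delta^2+\tau^{1/2}).\label{eq:l2}
\end{align}
\end{lemma}

\pf Let $\Lambda=1+\|w_j\|_\infty^2$ and $\Upsilon=\Lambda\|G-G_j\|^2$. Lemma~\ref{lem:fourier} and \eqref{eq:good} give
\[
E\Upsilon\lesssim\delta^2+\tau^{1/2}\mu^{-1/3}.
\]
Also, $[G-G_j]_\Lambda\le\Upsilon$ and $[G_j]_\Lambda\le2+2\Upsilon$.

By \eqref{eq:mom}, $\ip\ell G-E[\wh\psi\mid\mathcal F]=\ip{\ell-m\wh w}{G-\wh G}$. Both $r_j$ and $m(G-G_j)$ are orthogonal to $\cV_j$, which contains $\wh G$ and $\wh w-w_j$. Hence
\[
\ip{\ell-m\wh w}{G-\wh G}=\ip{r_j}G+\ip{m(\wh w-w_j)}{\wh G-G_j}.
\]
Lemma~\ref{lem:fourier} and \eqref{eq:good} bound the mean square of the first term by the right side of \eqref{eq:bias}. For the second term, let $e_w$ and $e_G$ be the noise terms in Lemma~\ref{lem:rec}. Given $\Xi$ and $I_1$, they are independent. Apply part (ii) to the weight recursion with $h=Me_G$, and then part (i) to the outcome recursion. This yields
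\[
E[\ip{me_w}{e_G}^2\mid\Xi,I_1]\lesssim(N\tau)^{-1}\tau^3(1+\Upsilon).
\]
The terms that contain some $u^\circ$ have mean square $\lesssim\nu^{-2}\le\tau^2/N$. This proves \eqref{eq:bias}.

Next,
\[
\wh\psi-\psi=A(\wh G-G)(x')+\rho(\wh w-\ell/m)(x)\{\widetilde Y-G(x)\}+\rho\,\wh w(x)(G-\wh G)(x).
\]
By \eqref{eq:mom} and $E[Y^2\mid W]\le1$,
\[
\mu E(\wh\psi-\psi)^2\lesssim E\|\wh G-G\|^2+E\|\wh w-\ell/m\|^2+E\int\wh w^2(G-\wh G)^2 .
\]
The function $w_j$ is the best approximation to $\ell/m$ from $w_{-1}+\cV_j$ in $L_2(m)$. So Lemma~\ref{lem:rec}(i), with subscript $1$, bounds the first two terms by $\delta^2+\tau^3$, up to $\lesssim$. By both parts of that lemma, the third term is conditionally $\lesssim[G-\wh G]_\Lambda\lesssim\Upsilon+\tau^3$. Taking expectations proves \eqref{eq:l2}.\done

\subsection*{S.5\quad Proofs of Theorems~\ref{thm:uniform} and~\ref{thm:normal} and Corollary~\ref{cor:glm}}

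Let $B$ be good, and suppose that Assumptions~\ref{as:design}--\ref{as:rank} hold.

\medskip\noindent\emph{The cells are found correctly.} Let $j<J(\nu)$, and consider the refinement computed from the true cell of level $j$. The cubes that enter $\Theta$ have $\mu\ge1/\log\nu\ge\tau^{2\gamma}$. They are therefore active and satisfy $j\le J(N)$. Their constants $H$ are bounded by a power of $\log\nu$. Since $\gamma\ge1$, we have $\nu^{-1/2}\le\tau^{J(\nu)+1}\le\tau^{j+2}$. Lemma~\ref{lem:score} gives, in the Frobenius norm,
\[
E\|\wh\Theta-\Theta\|^2\le(\log\nu)^C\{\tau^{2\gamma(j+3)-1/2}+\nu^{-1}\}\le2(\log\nu)^C\tau^{2j+4}.
\]
So $\|\wh\Theta-\Theta\|\le\tau^{j+7/4}$ with probability $1-O(\tau^{1/3})$. On this event, the $d$th singular value of $\wh\Theta_1$ is at least $1/(2\log\nu)$, and
\[
\|\wh B-B\|=\|(\wh\Theta_2-B\wh\Theta_1)\wh\Theta_1^+\|<\tau^{j+3/2}.
\]
Because of the random shift $\Xi$, the position of $B$ in its cell of level $j+1$ is uniform. It is within $\tau^{j+3/2}$ of the boundary with probability $O(\tau^{1/2})$. Outside these two exceptional events, the refinement selects the true cell. By a union bound and induction on $j$, the actual procedure agrees with the one that uses the true cells with probability $1-O(\tau^{1/3})$. It suffices to study the latter, and from now on $\wh\Psi$ refers to it.

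\medskip\noindent\emph{Summing over the cubes.} For $j=J(N)$, maximality and $\gamma\ge1$ give $\tau^{\gamma(j+3)}\le\tau N^{-1/2}$. Inactive cubes have $\mu_z<\nu^{-4/5}$, so together they contribute at most $\nu^{-8/15}\sum_zH_z^2\mu_z^{1/3}$ to $|\theta|$. By \eqref{eq:bias} and Minkowski's inequality,
\begin{equation}\label{eq:totalbias}
\big(E\{E[\wh\Psi\mid\mathcal F]-\theta\}^2\big)^{1/2}\le C(\nu^{-1/2}\tau^{3/4}+\nu^{-8/15})\sum_zH_z^t\mu_z^{1/3}.
\end{equation}
We have $\Psi=\sum_z\mu_z\psi_z$, with the sum over all cubes. By \eqref{eq:l2},
\begin{equation}\label{eq:totall2}
\{E(\wh\Psi-\Psi)^2\}^{1/2}\le C\sum_{z\text{ active}}H_z^t\mu_z^{1/3}(\delta_z+\tau^{1/4})+C\sum_{z\text{ inactive}}H_z^t\mu_z^{1/2}.
\end{equation}
In particular, $E\wh\Psi^2\le C$. Let $L_n=n^{-1/2}\sum_i(\wh\Psi_i-E[\wh\Psi_i\mid\mathcal F])$, where for each observation $\mathcal F$ refers to the opposite half. Within each half the summands are conditionally independent and centered. Thus $EL_n=0$ and $EL_n^2\le C$. The remainder $\Delta_n$ is controlled by \eqref{eq:totalbias}, Markov's inequality and the probability of a wrong cell. Together with Lemma~\ref{lem:good}, this proves Theorem~\ref{thm:uniform}.

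\medskip\noindent\emph{Fixed distributions.} Let $\cE=\limsup_n\cE_n$. The set $\cE_n$ changes only when $\nu$ doubles. Lemma~\ref{lem:good} and the Borel--Cantelli lemma therefore give $\lambda(\cE)=0$ for every $\kappa$-regular $\lambda$. Frostman's lemma states that a Borel set of positive $t$-dimensional Hausdorff measure carries a probability measure that gives mass $O(r^t)$ to balls of radius $r$ (Mattila, 1995, Theorem 8.8). Hence $\cE$ has $(kd-\kappa)$-dimensional Hausdorff measure zero.

If $B\notin\cE$ and $Q$ is nondegenerate, then for all large $n$ the index is good and Assumption~\ref{as:rank} holds. By Lemmas~\ref{lem:fourier} and~\ref{lem:good}, $\delta_z\to0$ for each $z$. Dominated convergence in \eqref{eq:totall2} gives $E(\wh\Psi-\Psi)^2\to0$. It follows that $L_n=n^{-1/2}\sum_i(\Psi_i-\theta)+o_p(1)$ and $n^{-1}\sum_i(\wh\Psi_i-\Psi_i)^2=o_p(1)$. This proves Theorem~\ref{thm:normal}.

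For Corollary~\ref{cor:glm}, the objective is convex. By Theorem~\ref{thm:normal}, its gradient at $\beta^*$ is minus the average of the summands in the corollary, up to $o_p(n^{-1/2})$. These summands have mean zero. They have finite variance because Assumption~\ref{as:design} gives all moments of $X$ and $E\Psi^2<\infty$. The Hessian converges, uniformly on compact sets, to a continuous limit that equals $I$ at $\beta^*$. A Taylor expansion completes the proof.\done

\subsection*{S.6\quad Proof of Theorem~\ref{thm:lower}}

\noindent\emph{Construction.} Let $\hbar\in(0,1]$ and $\varrho\ge1$. Constants in this proof do not depend on $\hbar$, $\varrho$ or $B$. Let $\mathcal D$ be the set of cubes of the grid $\hbar\mathbb Z^q$ that meet $[-\varrho,\varrho]^q$. Attach independent uniform signs $\alpha_c$ to the cubes $c\in\mathcal D$. Set $\pi=1/2+\alpha_c/4$ on $c$, and $\pi=1/2$ elsewhere. This prior does not depend on $B$.

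Take a nonnegative $\varphi\in C_c^\infty((-1,1)^d)$ with $\sum_{i\in\mathbb Z^d}\varphi(\cdot-i)=1$. Let $\mathcal D_i$ consist of the cubes in $\mathcal D$ that contain a point whose index satisfies $|U/\hbar-i|_\infty<1$. Then $|\mathcal D_i|\le C(\varrho/\hbar)^k$. Put
\[
S_i=\sum_{c\in\mathcal D_i}\alpha_c,\qquad F_i=|\mathcal D_i|\,\mathrm{sgn}(S_i)/E|S_i| ,
\]
with $\mathrm{sgn}(0)=0$, and with $F_i=0$ if $\mathcal D_i$ is empty. By symmetry, $EF_i=0$ and $E[\alpha_cF_i]=1$ for $c\in\mathcal D_i$. Since $F_i$ is monotone in each sign, reversing one sign changes it by at most $2$ in mean absolute value. Khintchine's inequality gives $|F_i|\le C|\mathcal D_i|^{1/2}$. Define
\[
g_\pm=g_0\pm\Delta,\qquad \Delta(u)=\varepsilon\Big\{\sum_i\varphi(u/\hbar-i)F_i-\frac12\Big\},\qquad \varepsilon=c_1\hbar^{s+k/2}\varrho^{-k/2},
\]
where $g_0(u)=c_0e^{-|u|^2}$. The supremum and H\"older norms of $\Delta$ are at most $Cc_1$.

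Choose $c_0\le1/4$ so that $g_0$ lies in the H\"older ball of half the given radius. The link $g_0$ is nondegenerate for every $B$. By compactness of the closure of $\mathcal B$, a fixed finite set of columns of $\Theta_1$ has $d$th singular value bounded away from zero, uniformly in $B$. For small $c_1$, the links $g_\pm$ therefore satisfy $|g_\pm|\le1/2$ and Assumptions~\ref{as:link} and~\ref{as:rank} for large $n$.

Let $\theta_\pm$ and $\theta_0$ be the targets under $g_\pm$ and $g_0$. The density of $U$ is at most one. The values of $\pi$ and $\Delta$ at two points involve disjoint sets of signs when the indices of the points are more than $C\hbar$ apart. Hence
\begin{equation}\label{eq:target}
E_\alpha\theta_\pm=\theta_0\mp\varepsilon/2,\qquad \mathrm{Var}_\alpha(\theta_\pm)\le C\varepsilon^2(\varrho/\hbar)^k\hbar^d\le C\hbar^d .
\end{equation}

\medskip\noindent\emph{Distance between the mixtures.} Let $P_\pm$ be the laws of the sample, averaged over the signs, and let $\mathrm{Hel}^2=\int(\sqrt{dP_+}-\sqrt{dP_-})^2$. We show that, when $n\hbar^d$ is below a small constant,
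\begin{equation}\label{eq:hel}
\mathrm{Hel}^2\le Cn\varepsilon^2\{n\hbar^d+P(|W|_\infty>\varrho)\}.
\end{equation}
Condition on the $n$ values of $W$, whose law is the same under both mixtures. Join two observations when their indices are within $C\hbar$. Both conditional mixtures factor over the connected components, and squared Hellinger distance is subadditive over products. Each $(R,RY)$ takes three values, with probabilities $1-\pi$, $\pi(1+g)/2$ and $\pi(1-g)/2$. All three are at least $1/16$.

Consider first a single observation in a cube $c\in\mathcal D$. We have $c\in\mathcal D_i$ whenever $\varphi(U/\hbar-i)\ne0$, so
\[
E_\alpha[\pi(W)\Delta(U)]=\varepsilon(1/4-1/4)=0 .
\]
The two mixtures agree on such a component.

Now consider any component of size $l$. At most $l$ signs determine $\pi$ at its points; call them its own signs. Couple the mixtures by reversing all the other signs under $P_-$. Then $\pi$ is unchanged at these points. Since $F_i$ is odd, the perturbation under $P_-$ equals $\varepsilon\{\sum_i\varphi(u/\hbar-i)F_i'+1/2\}$, where $F_i'$ is $F_i$ with the own signs reversed. At each point, the two links thus differ by at most $(2l+1)\varepsilon$ in mean absolute value. The $L_1$ distance between the two laws on the component is at most $l(2l+1)\varepsilon$. Every outcome pattern has probability at least $16^{-l}$, so the squared Hellinger distance is at most $C^l\varepsilon^2$.

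Counting spanning trees, the expected number of components of size $l\ge2$ is at most
\[
\binom nl\,l^{l-2}(C\hbar^d)^{l-1}\le n(C'n\hbar^d)^{l-1}.
\]
The expected number of observations outside the cubes of $\mathcal D$ is at most $nP(|W|_\infty>\varrho)$. Summing these contributions proves \eqref{eq:hel}.

\medskip\noindent\emph{Below the threshold.} Suppose that $2s+q<2d$, so that $k<d$. Take $\hbar=n^{-2/(2s+q)}$ and $\varrho=\log n$. Then $n\hbar^d\to0$ and $n^2\hbar^d\varepsilon^2=c_1^2\varrho^{-k}$. Hence $\mathrm{Hel}\to0$ by \eqref{eq:hel}. By \eqref{eq:target}, $\mathrm{Var}_\alpha(\theta_\pm)=o(\varepsilon^2)$. An estimator within $\varepsilon/4$ of its target would distinguish $P_+$ from $P_-$ through the sign of $\wh\theta-\theta_0$. Therefore $P(|\wh\theta-\theta|\ge\varepsilon/4)$, averaged over the signs and the two hypotheses, is at least $1/2-o(1)$, uniformly in $B$.

Integrate over $B$, and fix signs for which the same bound holds. This fixes $\pi$. If the larger of the two error probabilities reached $1/4$ only on a set of measure less than $1/4$, the integral would be at most $7/16$. This proves (ii). Since $\sqrt n\varepsilon\to\infty$, it also proves (i) in this case.

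\medskip\noindent\emph{On the threshold.} Suppose that $2s+q=2d$ and that some estimator satisfies the conclusion of Theorem~\ref{thm:uniform} with $\epsilon_n\to0$. Fix a small $\vartheta>0$. Take $\hbar^d=\vartheta/n$, and fix $\varrho$ with $P(|W|_\infty>\varrho)\le\vartheta$. Then $e_0=\sqrt n\varepsilon=c_1\vartheta^{1/2}\varrho^{-k/2}$ does not depend on $n$, and \eqref{eq:hel} gives $\mathrm{Hel}\le Ce_0\vartheta^{1/2}$.

By Fubini's theorem, for each $n$ we can choose $B$ so that the prior probability of $B\in\cE_n$ tends to zero. Set $L_n=0$ for those exceptional signs, and put $V_\pm=\sqrt n(\theta_\pm-\theta_0)+L_n$. By \eqref{eq:U} and \eqref{eq:target},
\[
EV_\pm=\mp e_0/2,\qquad EV_\pm^2\le C',
\]
where $C'$ does not depend on $\vartheta$. Under $P_\pm$, the difference $\sqrt n(\wh\theta-\theta_0)-V_\pm$ tends to zero in probability. Let $V$ be the statistic $\sqrt n(\wh\theta-\theta_0)$ truncated to $[-t,t]$. Then
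\[
|E_\pm V\pm e_0/2|\le C'/t+o(1),\qquad E_\pm V^2\le C'+o(1).
\]
The Cauchy--Schwarz inequality gives $|E_+V-E_-V|\le\mathrm{Hel}\,(2E_+V^2+2E_-V^2)^{1/2}$. Letting $n\to\infty$ and then $t\to\infty$, we find $e_0\le C''e_0\vartheta^{1/2}$, with $C''$ independent of $\vartheta$. This is false for small $\vartheta$, which proves (i).\done

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bach, F. and Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. \emph{Advances in Neural Information Processing Systems}, 26.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{The Econometrics Journal}, 21:C1--C68.

Falconer, K. J. (1980). Continuity properties of $k$-plane integrals and Besicovitch sets. \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 87:221--226.

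Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hall, P. and Li, K.-C. (1993). On almost linearity of low dimensional projections from high dimensional data. \emph{The Annals of Statistics}, 21:867--889.

H\"ardle, W. and Stoker, T. M. (1989). Investigating smooth multiple regression by the method of average derivatives. \emph{Journal of the American Statistical Association}, 84:986--995.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{The Annals of Statistics}, 49:3206--3227.

Hristache, M., Juditsky, A., Polzehl, J., and Spokoiny, V. (2001). Structure adaptive approach for dimension reduction. \emph{The Annals of Statistics}, 29:1537--1566.

Ma, Y. and Zhu, L. (2013). Efficient estimation in sufficient dimension reduction. \emph{The Annals of Statistics}, 41:250--268.

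Mattila, P. (1995). \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press.

Mukherjee, R., Newey, W. K., and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Park, J., Liang, M., Zhao, Y.-Q., and Zhong, X. (2022). Efficient surrogate-assisted inference for patient-reported outcome measures with complex missing mechanism. arXiv:2210.09362.

Peres, Y. and Schlag, W. (2000). Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. \emph{Duke Mathematical Journal}, 102:193--251.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine}, 16:285--319.

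Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89:846--866.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3:1305--1321.

\endgroup
\end{document}
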